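# ORTHOGONALIZATION OF NEARLY DUPLICATED VECTORS: SHARP DILUTION BOUNDS AND A CONVERSE

Claude

*Autonomous unpublished manuscript*

The cos-square transformation orthogonalizes a linearly independent set of vectors. Its strong dilution property is a limit statement: as a fixed number of duplicates approach one vector, their effect on the other components vanishes. We replace the limit by an explicit inequality. Every vector may be duplicated any number of times, with errors of any size, provided the enlarged set is linearly independent. The inequality is linear in a measure of the spread of the duplicates, and its coefficient is optimal up to an absolute constant for every set of two or more vectors. When a growing number of duplicates approach one vector uniformly, and that vector is not orthogonal to all the others, dilution holds if and only if the spread tends to zero. We also prove a converse. Among continuous, equivariant and pairwise consistent orthogonalizations that leave orthonormal sets unchanged, only the cos-square transformation has the strong dilution property.

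*AMS subject classifications:* Primary 62H99; secondary 15A45.

*Keywords and phrases:* Characterization, cos-square, dilution, perturbation bound, prior weights.

## 1. Introduction

Let $X=(x_1,\dots,x_m)$ be an $n\times m$ matrix of rank $m$. Call $U=(u_1,\dots,u_m)$ an orthogonalization of $X$ if

1. $U=XA$ for some matrix $A$;
2. $U'U=I_m$;
3. $x_i'u_i>0$ for every $i$.

The *cos-square transformation* selects the orthogonalization that maximizes $\sum_i(x_i'u_i)^2$. We write $\phi$ for the maximum. The transformation was proposed in a manuscript of Garthwaite, Critchley and Mubwandarikwa, cited below as GCM. A revised version appeared as Garthwaite et al. (2012); our theorem references are to the manuscript.

The main result of GCM, their Theorem 3, concerns a full-rank set $X^*$ formed by appending $x_{m+1},\dots,x_{m+k}$ to $X$. Stars denote quantities computed from $X^*$. The theorem states that, as the new vectors tend to $x_m$,

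$$
\text{(i) } u_h^*\to u_h\ \ (h<m),\qquad \text{(ii) } \phi^*\to\phi,\qquad \text{(iii) } A_{11}^*\to A_{11}, \tag{1}
$$

where $A_{11}$ and $A_{11}^*$ are leading blocks of order $m-1$. This *strong dilution property* meets a requirement that George (1999) placed on prior weights in model averaging. The proof in GCM fixes $k$ and moves the duplicates along straight lines, $x_{m+j}=x_m+\alpha\xi_j$ with $\alpha\to0$. It gives no rate, so it does not say how close the duplicates must be or how many are allowed.

Theorem 1 answers both questions with finite bounds that cover simultaneous duplication of all the vectors. Theorem 2 shows that the measure of spread in these bounds is the right one, and identifies the limit when the spread tends to a positive constant. Theorem 3 shows that the dependence on $X$ is also right, up to an absolute constant. It further shows that (1)(iii), although true along straight lines, can fail along a parabola. Theorem 4 is the converse described above.

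Some related work lies outside statistics. Maximizing $\sum_i(x_i'u_i)^2$ is the problem of distinguishing linearly independent pure quantum states with minimum error. Its optimality conditions are known from Yuen, Kennedy and Lax (1975), Belavkin (1975) and Mochon (2006). Singal and Ghosh (2014) show that the solution varies analytically with the vectors. For the related orthogonalization $X(X'X)^{-1/2}$, Li (1995) gives perturbation bounds in terms of smallest singular values. These two perturbation results compare sets of equal size, whereas duplication changes the size and drives the smallest singular value to zero. Berriaud and Wattenhofer (2026) study axioms for weights that are robust to near-duplicates in a metric space. We know of no earlier dilution bound for the cos-square transformation, and no earlier converse.

Section 2 puts the transformation in least-squares form. The dilution bounds are stated in Section 3 and the converse in Section 4. Section 5 draws consequences for collinearity diagnostics and prior weights. The four theorems are proved in the appendices.

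## 2. The transformation

We use $|\cdot|$ for Euclidean length and $\|\cdot\|$ for the Frobenius norm. Let $\mathcal W$ be the set of $n\times m$ matrices $W=(w_1,\dots,w_m)$ with mutually orthogonal columns, zero columns being allowed. Put

$$
g(W)=2\operatorname{tr}(X'W)-\|W\|^2=\|X\|^2-\|X-W\|^2 .
$$

Maximizing $g$ over $\mathcal W$ is a Procrustes problem of the kind considered by Everson (1997). We shall also need $g_\theta(W)=g(W)+2\theta|w_m|$ for $\theta\ge0$. The case $\theta=0$ of the next result is known from the work cited above.

**Proposition 1.** *The criterion*

$$
\sum_{h<m}(x_h'u_h)^2+(x_m'u_m+\theta)^2 \tag{2}
$$

*has a unique maximizer $U(\theta)$ under conditions 1–3. Its maximum $\phi(\theta)$ is also the maximum of $g_\theta$ on $\mathcal W$. The latter is attained at a single matrix $V(\theta)$, whose columns are positive multiples of those of $U(\theta)$. For $\theta=0$ this matrix is $UC$, where $C=\operatorname{diag}(c_1,\dots,c_m)$ and $c_i=x_i'u_i$, and*

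$$
S:=U'XC=(CX'XC)^{1/2}. \tag{3}
$$

**Proof.** Write $W=\tilde UB$, with $\tilde U'\tilde U=I$ and $B=\operatorname{diag}(b_1,\dots,b_m)\ge0$. If $B$ is non-singular, the singular value decomposition shows that $\operatorname{tr}(\tilde U'XB)$ has maximum $\operatorname{tr}(XB^2X')^{1/2}$, attained only at

$$
\tilde U=XB(BX'XB)^{-1/2}. \tag{4}
$$

A maximizer of $g_\theta$ exists, because $\mathcal W$ is closed and $g_\theta\to-\infty$ as $\|W\|\to\infty$. Suppose it has $w_h=0$. By (4), applied to its non-zero columns, those columns lie in the span of the $x_i$ with $i\ne h$. Replacing $w_h$ by the residual of $x_h$ from that span increases $g_\theta$, a contradiction.

Hence $B$ is non-singular and maximizes

$$
2\operatorname{tr}(XB^2X')^{1/2}-\sum_i b_i^2+2\theta b_m .
$$

This function is strictly concave in $(b_1^2,\dots,b_m^2)$, since the trace of the square root is strictly concave and $B^2\mapsto XB^2X'$ is linear and injective. So the maximizer is unique. By (4), $\tilde U'XB=(BX'XB)^{1/2}$, and $\tilde U$ satisfies conditions 1–3.

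Finally, for any $U$ satisfying those conditions, $g_\theta(UB)$ is maximized by $b_h=x_h'u_h$ $(h<m)$ and $b_m=x_m'u_m+\theta$, with value (2). All the assertions follow. $\square$

It is also known that symmetry and positive definiteness of $S$ suffice for optimality. We need a quantitative form of that fact.

**Proposition 2.** *Let $U$ be any orthogonalization of $X$, and put $c_i=x_i'u_i$. Suppose $S=U'XC$ is symmetric with smallest eigenvalue $\lambda>0$. Then, for every $W\in\mathcal W$,*

$$
g(W)\le\sum_i c_i^2-\lambda\sum_i|w_i/c_i-u_i|^2 . \tag{5}
$$

*In particular, $U$ is the cos-square transformation of $X$.*

**Proof.** Put $Y_0=U(S-\lambda I)U'$, which is positive semi-definite. Since $XC=US$ and $S_{ii}=c_i^2$, we have $c_ix_i=Y_0u_i+\lambda u_i$ and $u_i'Y_0u_i=c_i^2-\lambda$. Write $w_i=r_ic_i\tilde u_i$, with $r_i\ge0$ and the $\tilde u_i$ orthonormal. Then

$$
2x_i'w_i=2r_iu_i'Y_0\tilde u_i+2\lambda r_iu_i'\tilde u_i
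\le r_i^2(c_i^2-\lambda)+\tilde u_i'Y_0\tilde u_i+2\lambda r_iu_i'\tilde u_i .
$$

Subtract $|w_i|^2=r_i^2c_i^2$, sum over $i$, and use $\sum_i\tilde u_i'Y_0\tilde u_i\le\operatorname{tr}Y_0=\sum_ic_i^2-m\lambda$. This gives (5). As $g(UC)=\sum_ic_i^2$, the last assertion follows from Proposition 1. $\square$

**Remarks on the transformation**

1. From now on, $U$, $C$ and $S$ refer to the cos-square transformation of $X$, and $\lambda$ is the smallest eigenvalue of $S$. Thus $\lambda^2$ is the smallest diagonal entry of the eigenvalue matrix $\Lambda$ returned by the algorithm of GCM.

2. If $\sigma^2$ is the smallest eigenvalue of $X'X$, then $\lambda\ge\sigma^2$. Indeed $S^2\ge\sigma^2C^2$ in the positive semi-definite order, so $S\ge\sigma C$ by monotonicity of the square root. Comparing diagonals gives $c_i\ge\sigma$.

3. By (3), the matrix
$$
Y=\sum_ic_ix_iu_i'=USU' \tag{6}
$$
is symmetric, with $Yu_i=c_ix_i$ and $\operatorname{tr}Y=\phi$.

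## 3. The strong dilution property

Suppose each $x_i$ is replaced by a group of $k_i\ge1$ vectors

$$
x_{ij}=x_i+e_{ij},\qquad j=1,\dots,k_i,
$$

and that the matrix $X^*$ of all these vectors has full column rank. Let $u_{ij}^*$ be its cos-square components and put $c_{ij}^*=x_{ij}'u_{ij}^*$. We summarize group $i$ by

$$
b_i=\Big(\sum_j c_{ij}^{*2}\Big)^{1/2},\qquad \bar u_i=b_i^{-1}\sum_jc_{ij}^*u_{ij}^* .
$$

The matrix $\bar U=(\bar u_1,\dots,\bar u_m)$ has orthonormal columns. If $k_i=1$, then $\bar u_i$ is simply the component of the one vector in the group.

Define the *spread* of group $i$, and the overall spread, by

$$
\delta_i=\max\Big\{\sum_j(e_{ij}'f_j)^2\Big\}^{1/2},\qquad
\Delta=\Big(\sum_ic_i^2\delta_i^2\Big)^{1/2},
$$

where the maximum is over orthonormal $f_1,\dots,f_{k_i}$ in $\mathbb R^n$. In other words, $\delta_i^2$ is the cos-square criterion applied to the errors.

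**Theorem 1.** *For all $X$ and $X^*$ as above, the following hold.*

*(i) The components and group summaries satisfy*
$$
\|\bar U-U\|\le\frac{16\Delta}{\lambda},\qquad
\Big\{\sum_i(b_i/c_i-1)^2\Big\}^{1/2}\le\frac{8\Delta}{\lambda}.
$$

*(ii) $|\phi^*-\phi|\le2\sum_ic_i\delta_i+\Delta^2/\lambda$.*

*(iii) Suppose every $x_i$ is itself a member of group $i$, and $k_h=k_l=1$. Let $A^*_{hl}$ be the entry of $A^*$ indexed by $x_h$ and $x_l$, and let $\mathrm{VIF}_h^*$ be the diagonal entry of $\{(X^*)'X^*\}^{-1}$ indexed by $x_h$. Then*
$$
|A_{hl}^*-A_{hl}|\le16\,(\mathrm{VIF}_h^*)^{1/2}\,\Delta/\lambda .
$$

**Remarks on Theorem 1**

1. Parts (i) and (ii) do not involve the conditioning of $X^*$, which may be arbitrarily close to singular. The group sizes enter only through the spreads.

2. If $\varepsilon_i=\max_j|e_{ij}|$, then $\varepsilon_i\le\delta_i\le\varepsilon_i\sqrt{k_i}$. The upper value is attained by orthogonal errors of equal length.

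3. If group $i$ lies on a curve of length $L$ starting at $x_i$, then $\delta_i\le L$, however large $k_i$ is. To see this, parametrize the curve $\gamma$ by arc length and sum the inequalities $(e_{ij}'f_j)^2\le L\int_0^L\{\dot\gamma(s)'f_j\}^2\,ds$.

4. For fixed $k$, statements (1)(i) and (1)(ii) follow for every mode of approach, with error of order $\max_j|x_{m+j}-x_m|$. Along straight lines $\mathrm{VIF}_h^*$ is constant for $h<m$, because the span of the columns other than $x_h$ does not depend on $\alpha$. So (1)(iii) follows there, with error $O(\alpha)$.

We next let the number of duplicates grow. The matrix $X$ is fixed, with rows of zeros appended when more dimensions are needed.

**Theorem 2.** *Let $m\ge2$. Consider a sequence of full-rank matrices $X^*=(X,x_m+e_1,\dots,x_m+e_k)$, in which $k$ may vary and $\varepsilon=\max_j|e_j|\to0$. Let $\delta=\delta_m$ be the spread of the group formed by $x_m$ and its duplicates.*

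*(a) If $\delta\to\theta<\infty$, then $\phi^*\to\phi(\theta)$ and $|u_h^*-u_h(\theta)|\to0$ for all $h<m$.*

*(b) $\phi^*\to\phi$ if and only if $\delta\to0$.*

*(c) Suppose $x_m$ is not orthogonal to all of $x_1,\dots,x_{m-1}$. Then $|u_h^*-u_h|\to0$ for all $h<m$ if and only if $\delta\to0$.*

In the limit, therefore, a tight group of duplicates acts on the other components through its spread alone. The effect is to add $\theta$ to one inner product, as in (2).

The remaining features of Theorem 1 to be justified are the factor $1/\lambda$ and the appearance of $\mathrm{VIF}_h^*$. A single duplicate shows that both are needed.

**Theorem 3.** *Let $X$ be any $n\times m$ matrix of rank $m$, with $n>m\ge2$.*

*(a) For every index $i$, with at most one exception, a single duplicate can be appended and made to approach $x_i$ so that*
$$
\liminf\ \frac{\lambda}{\Delta}\Big(\sum_{h\ne i}|u_h^*-u_h|^2\Big)^{1/2}\ge\frac14 .
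$$

*(b) A single duplicate can approach $x_m$ so that $\Delta^2\,\mathrm{VIF}_h^*$ stays bounded for every $h<m$, while $A_{11}^*$ does not tend to $A_{11}$.*

*In both cases $X^*$ has full rank throughout.*

## 4. A converse

An *orthogonalization rule* $T$ assigns an orthogonalization $T(X)$ to every matrix $X$ of full column rank. The rule need not optimize anything. We consider three requirements.

**R1 (continuity).** $T$ is continuous, and $T(X)=X$ when $X'X=I$.

**R2 (equivariance).** $T(OX\Pi)=OT(X)\Pi$ for every permutation matrix $\Pi$ and every matrix $O$, not necessarily square, with $O'O=I$.

**R3 (pairwise consistency).** Let $U=T(X)$ and $i<j$. If the projections of $x_i$ and $x_j$ onto the plane of $u_i$ and $u_j$ are linearly independent, then $T$ maps this pair of projections to $(u_i,u_j)$.

Requirement R3 says that, once the other components are settled, applying the rule again to the remaining two changes nothing. We say that $T$ has the *strong dilution property* if (1)(i) holds for every $X$ and every fixed $k$, whenever the duplicates tend to $x_m$ with $X^*$ of full rank.

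**Theorem 4.** *An orthogonalization rule satisfies R1–R3 and has the strong dilution property if and only if it is the cos-square transformation.*

**Remarks on Theorem 4**

1. GCM suggest dilution as a reason for taking $\nu=2$ in the family of criteria $\sum_i(x_i'u_i)^\nu$. Theorem 4 derives the transformation without assuming any criterion.

2. The rule $X(X'X)^{-1/2}$ satisfies R1–R3, and so lacks dilution. Gram–Schmidt orthogonalization meets every requirement except equivariance under permutations. Scaling the vectors to unit length and then applying the cos-square transformation meets every requirement except R3.

3. The requirements are modelled on the theory of fair division. There, consistency is a standard axiom [Young (1987)], and invariance under the splitting and merging of claims characterizes proportional division [O'Neill (1982)].

## 5. Applications

### 5.1. Collinearity diagnostics

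GCM use large off-diagonal entries of $A$ to identify collinear variables. For normalized vectors, $\mathrm{VIF}_h^*$ is the variance inflation factor of $x_h$ in the enlarged set. By Theorem 1(iii), the entries linking $x_h$ to non-duplicated variables change little whenever $\Delta^2\,\mathrm{VIF}_h^*$ is small relative to $\lambda^2$.

The proof of Theorem 3(b) shows what can go wrong otherwise. The small difference between a variable and its duplicate may itself be nearly a combination of the other variables. This is a new collinearity, and $A^*_{11}$ registers it.

### 5.2. Prior weights

The cos-square weighting scheme gives model $i$ the prior probability $p_i=c_i^2/\phi$. After duplication, group $i$ has total probability $\bar p_i=b_i^2/\sum_lb_l^2$. If $\eta=8\Delta/\lambda<1$, Theorem 1(i) gives

$$
\Big(\frac{1-\eta}{1+\eta}\Big)^2\le\frac{\bar p_i}{p_i}\le\Big(\frac{1+\eta}{1-\eta}\Big)^2,\qquad i=1,\dots,m .
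$$

A bound on ratios is useful here because prior odds multiply posterior odds.

Closeness of each duplicate is not enough when there are many of them. Let $x_1$ and $x_2$ be orthonormal, so that $p_1=1/2$. Add $k$ duplicates of $x_2$ whose errors have length $k^{-1/2}$ and are orthogonal to $x_1$, to $x_2$ and to each other. All angles within the group tend to zero, but $\delta=1$. As $\phi(1)=5$, Theorem 2(a) shows that the weight of $x_1$ tends to $1/5$.

## APPENDIX A: PROOF OF THEOREM 1

We rotate and rescale the solution for $X^*$ so that its group summaries become the solution for $X$. The cost of doing so is linear in the distance between the two solutions, while the gain given by (5) is quadratic.

**Proposition 3.** *If $U$ and $\bar U$ are $n\times m$ matrices with orthonormal columns, there is an orthogonal matrix $O$ with $O\bar U=U$ and $\|I-O\|\le\sqrt2\,\|\bar U-U\|$.*

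**Proof.** If $n=m$, take $O=U\bar U'$. Otherwise extend to orthogonal matrices $(U,U_0)$ and $(\bar U,\bar U_0)$. By the singular value decomposition, the extensions can be chosen so that $H=\bar U_0'U_0$ is diagonal and non-negative.

Put $G=\bar U'U$ and $K=\bar U'U_0$. Since $GG'=I-KK'$ and $H'H=I-K'K$, the singular values of $G$ and $H$ that differ from 1 coincide, with multiplicities. The trace of $G$ is at most the sum of its singular values, so $n-m-\operatorname{tr}H\le m-\operatorname{tr}G$. For $O=U\bar U'+U_0\bar U_0'$ we obtain

$$
\|I-O\|^2=2(n-\operatorname{tr}G-\operatorname{tr}H)\le4(m-\operatorname{tr}G)=2\|\bar U-U\|^2. \qquad\square
$$

Put $a_{ij}=c_{ij}^*/b_i$, so that $\sum_ja_{ij}^2=1$ and $\bar u_i=\sum_ja_{ij}u_{ij}^*$. Also put

$$
\bar W=(b_1\bar u_1,\dots,b_m\bar u_m),\qquad r_i=b_i/c_i,\qquad d^2=\sum_i|r_i\bar u_i-u_i|^2 .
$$

The triangle inequality gives $|r_i-1|\le|r_i\bar u_i-u_i|$, and hence $|\bar u_i-u_i|\le2|r_i\bar u_i-u_i|$. Thus

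$$
\sum_i(r_i-1)^2\le d^2,\qquad \|\bar U-U\|\le2d. \tag{7}
$$

Let $g^*$ be the function $g$ formed from $X^*$. By Proposition 1, it is maximized by the vectors $b_ia_{ij}u_{ij}^*$. Substituting $x_{ij}=x_i+e_{ij}$ gives

$$
\phi^*=g(\bar W)+2\sum_ib_it_i,\qquad t_i=\sum_ja_{ij}e_{ij}'u_{ij}^* . \tag{8}
$$

By the Cauchy–Schwarz inequality, $|t_i|\le\delta_i$.

Take $O$ from Proposition 3. The vectors $c_ia_{ij}Ou_{ij}^*$ are mutually orthogonal. Within group $i$ they sum to $c_iu_i$, and their squared lengths sum to $c_i^2$. Evaluating $g^*$ at them gives

$$
\phi^*\ge\phi+2\sum_{i,j}c_ia_{ij}e_{ij}'Ou_{ij}^* .
$$

Combining this with (5) and (8),

$$
\lambda d^2\le\phi-g(\bar W)\le2\sum_i(b_i-c_i)t_i+2\sum_{i,j}c_ia_{ij}e_{ij}'(I-O)u_{ij}^* .
$$

By (7), the first sum on the right is at most $\Delta d$. Since $|e_{ij}|\le\delta_i$ and the $u_{ij}^*$ are orthonormal, the second is at most

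$$
\Big(\sum_{i,j}c_i^2a_{ij}^2|e_{ij}|^2\Big)^{1/2}\|I-O\|\le2\sqrt2\,\Delta d .
$$

Therefore $d\le(2+4\sqrt2)\Delta/\lambda\le8\Delta/\lambda$, and (7) gives part (i).

For part (ii), equations (5), (7) and (8) give

$$
\phi^*-\phi\le-\lambda d^2+2\Delta d+2\sum_ic_i\delta_i\le\Delta^2/\lambda+2\sum_ic_i\delta_i .
$$

In the other direction, evaluate $g^*$ with $c_iu_i$ assigned to $x_{i1}$ and zero assigned to the rest of group $i$. This gives $\phi^*\ge\phi-2\sum_ic_i\delta_i$.

For part (iii), let $z_h^*$ be the column of $X^*\{(X^*)'X^*\}^{-1}$ indexed by $x_h$. Then $|z_h^*|^2=\mathrm{VIF}_h^*$ and $A_{hl}^*=(z_h^*)'\bar u_l$. Every $x_i$ is a column of $X^*$, so $(z_h^*)'X$ is the $h$th row of $I_m$. As $U=XA$, it follows that $(z_h^*)'u_l=A_{hl}$. Hence $A_{hl}^*-A_{hl}=(z_h^*)'(\bar u_l-u_l)$, and part (i) completes the proof. $\square$

## APPENDIX B: PROOF OF THEOREM 2

We keep the notation of Appendix A. Only group $m$ has non-zero errors, so (8) gives

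$$
\phi^*\le g_\delta(\bar W). \tag{9}
$$

The next proposition supplies a matching lower bound.

**Proposition 4.** *If $W\in\mathcal W$ has its columns in the span of $X$ and $w_m\ne0$, then*
$$
\phi^*\ge g_\delta(W)-2(\sqrt m+\sqrt2)\,\varepsilon|w_m| .
$$

**Proof.** Let $P$ be the orthogonal projection onto the span of $X$. The vectors $(I-P)e_j$ are linearly independent, because $X^*$ has full rank. Let $f_1,\dots,f_k$ be their cos-square components and $\delta_0$ their spread. The $f_j$ are orthogonal to the span of $X$, and Proposition 1 gives $\delta_0^2=\sum_j(e_j'f_j)^2$.

For any orthonormal $q_1,\dots,q_k$ we have $\sum_j(e_j'Pq_j)^2\le\varepsilon^2\sum_j|Pq_j|^2\le m\varepsilon^2$. The triangle inequality therefore gives $\delta_0\ge\delta-\sqrt m\,\varepsilon$.

Write $w_m=bv$ with $b>0$ and $|v|=1$. Put

$$
s_j=e_j'f_j/\delta_0,\qquad \bar f=\sum_js_jf_j,\qquad \tilde f_j=f_j+s_j(v-\bar f).
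$$

As $v$ and $\bar f$ are orthogonal unit vectors, $\tilde f_j'\tilde f_l=f_j'f_l-2s_js_l+2s_js_l=f_j'f_l$. So the $\tilde f_j$ are orthonormal. They are orthogonal to $w_1,\dots,w_{m-1}$, and $\sum_js_j\tilde f_j=v$.

Evaluate $g^*$ with $w_h$ assigned to $x_h$ for $h<m$, zero to $x_m$, and $bs_j\tilde f_j$ to $x_m+e_j$. The value is

$$
g(W)+2b\sum_js_je_j'\tilde f_j\ge g(W)+2b(\delta_0-\sqrt2\,\varepsilon),
$$

which proves the proposition. $\square$

*Part (a).* Proposition 4 with $W=V(\theta)$ gives $\liminf\phi^*\ge\phi(\theta)$. By (9), $g_\delta(\bar W)>0$, so $\bar W$ is bounded and

$$
\phi^*\le g_\theta(\bar W)+o(1)\le\phi(\theta)+o(1).
$$

Thus $\phi^*$ and $g_\theta(\bar W)$ both tend to $\phi(\theta)$.

An isometry that fixes the span of $X$ pointwise carries the columns of $\bar W$ into a fixed space of dimension $2m$. It changes neither $g_\theta(\bar W)$ nor $\|\bar W-V(\theta)\|$. In that space every limit point maximizes $g_\theta$, and so equals $V(\theta)$. Hence $\|\bar W-V(\theta)\|\to0$. The columns of $V(\theta)$ are non-zero, so the normalized columns converge too.

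*Part (b).* Sufficiency follows from Theorem 1. For necessity, Proposition 4 with $W=UC$ gives

$$
\phi^*-\phi\ge2c_m\{\delta-(\sqrt m+\sqrt2)\varepsilon\}. \tag{10}
$$

*Part (c).* Sufficiency again follows from Theorem 1. Conversely, suppose $|u_l^*-u_l|\to0$ for all $l<m$.

There is an $h<m$ with $x_m'u_h\ne0$. Otherwise $S$, and hence $S^2=CX'XC$, would have no off-diagonal entries in its last column, and $x_m$ would be orthogonal to all the other vectors.

The symmetry of (6), for $X$ and for $X^*$, gives

$$
c_hx_h'u_m=c_mx_m'u_h,\qquad c_h^*x_h'\bar u_m=b_m\bar x'u_h^*, \tag{11}
$$

where $\bar x=\sum_ja_{mj}^2x_{mj}$ is within $\varepsilon$ of $x_m$. Since $\bar u_m$ is orthogonal to $u_l^*$ for $l<m$, we have $u_l'\bar u_m\to0$. Expanding $x_h$ in the basis $u_1,\dots,u_m$ then gives $\limsup|x_h'\bar u_m|\le|x_h'u_m|$.

Also $c_l^*\to c_l$ for $l<m$, and $\bar x'u_h^*\to x_m'u_h\ne0$. So (11) implies $\limsup b_m\le c_m$. As $\phi^*=\sum_{l<m}c_l^{*2}+b_m^2$, we get $\limsup\phi^*\le\phi$, and (10) forces $\delta\to0$. $\square$

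## APPENDIX C: PROOF OF THEOREM 3

Let $\mu$ be the largest eigenvalue of the leading block of $S^{-1}$ of order $m-1$, with unit eigenvector $(q_1,\dots,q_{m-1})'$. Put $e=\sum_{h<m}q_hu_h$, and let $f$ be a unit vector orthogonal to the span of $X$. Append

$$
x_{m+1}=x_m+\alpha e+\beta f,\qquad \alpha\downarrow0,\quad 0<\beta=o(\alpha).
$$

Then $X^*$ has full rank and $\Delta\sim c_m\alpha$. Write $v_j^*=c_j^*u_j^*$ and $t=f'v_{m+1}^*$. By Theorem 1, these quantities are bounded, and $u_h^*\to u_h$ and $c_h^*\to c_h$ for $h<m$.

**Proposition 5.** *We have $t\ge c_m/2-\phi\mu\alpha^2/(2\beta)$ and, for $h<m$,*

$$
f'v_h^*=-\alpha c_h\mu q_ht+O(\beta). \tag{12}
$$

**Proof.** Put $Y^+=US^{-1}U'$. By (6), $Y^+x_i=u_i/c_i$. Hence $x_i'Y^+x_i=1$ for $i\le m$, and

$$
(x_m+\alpha e)'Y^+(x_m+\alpha e)=1+\mu\alpha^2 .
$$

For $x$ in the span of $X$, the Cauchy–Schwarz inequality gives

$$
2x'v_j^*-|v_j^*|^2\le(x'u_j^*)^2\le(x'Y^+x)\,(u_j^*)'Yu_j^* .
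$$

Apply this to the projection of each $x_j$ on that span and sum over $j=1,\dots,m+1$. The result is $\phi^*\le(1+\mu\alpha^2)\phi+2\beta t$.

On the other hand, evaluate $g^*$ at the orthogonal vectors $c_hu_h$ $(h<m)$, $c_m(u_m-f)/2$ and $c_m(u_m+f)/2$. This gives $\phi^*\ge\phi+c_m\beta$, and the bound on $t$ follows.

Now put $z_h=c_hY^+u_h$. For $i\le m$, the product $z_h'x_i$ is 1 if $i=h$ and 0 otherwise. Also $z_h'e=c_h\mu q_h$. The matrix $Y^*=\sum_jx_j(v_j^*)'$ is symmetric, and the equation $z_h'Y^*f=f'Y^*z_h$ reads

$$
f'v_h^*+\alpha c_h\mu q_ht=\beta z_h'v_{m+1}^* .
$$

This proves (12). $\square$

*Part (a).* Let $y$ be a unit eigenvector of $S$ for $\lambda$. At most one index has $y_i^2>1/2$. Relabel any other index as $m$. Since $S^{-1}\ge yy'/\lambda$, we have $\mu\ge(1-y_m^2)/\lambda\ge1/(2\lambda)$.

Take $\beta=\alpha^{3/2}$, so that $\liminf t\ge c_m/2$. As $f'u_h=0$, equation (12) gives

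$$
\Big(\sum_{h<m}|u_h^*-u_h|^2\Big)^{1/2}\ge\Big\{\sum_{h<m}(f'u_h^*)^2\Big\}^{1/2}
=\alpha\mu t+o(\alpha)\ge\Big\{\frac14-o(1)\Big\}\frac{\Delta}{\lambda}.
$$

*Part (b).* Take $\beta=L\alpha^2$ with $L=2\phi\mu/c_m$, so that $t\ge c_m/4$. For $h<m$, the vector $z_h^*$ of Appendix A is

$$
z_h^*=z_h-(\alpha c_h\mu q_h/\beta)f,
$$

as is seen by taking inner products with the columns of $X^*$. Hence $\mathrm{VIF}_h^*=O(\alpha^{-2})$, and $\Delta^2\,\mathrm{VIF}_h^*$ is bounded. Since $z_h'u_h=A_{hh}$, equation (12) gives

$$
A_{hh}^*=(z_h^*)'u_h^*=A_{hh}+c_h\mu^2q_h^2\,t/L+o(1).
$$

For any $h$ with $q_h\ne0$, it follows that $\liminf(A_{hh}^*-A_{hh})>0$. $\square$

## APPENDIX D: PROOF OF THEOREM 4

The cos-square transformation fixes orthonormal sets. It is continuous and has the dilution property by Theorem 1, and it satisfies R2 by uniqueness. It satisfies R3 by Proposition 2, since principal submatrices of $S$ are symmetric and positive definite.

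Conversely, let $T$ satisfy R1–R3 and have the dilution property. Let $\mathcal R$ be the set of non-singular $2\times2$ matrices $M$ with $T(M)=I$. By R2 and R3, every non-singular $2\times2$ principal submatrix of $T(X)'X$ lies in $\mathcal R$. By R1, a non-singular limit of members of $\mathcal R$ lies in $\mathcal R$.

The first step compares a symmetric group of duplicates with a nested one. Berriaud and Wattenhofer (2026) use a similar comparison to show that certain axioms for weights are incompatible.

**Proposition 6.** *If $M\in\mathcal R$ and $0<s,t<2^{-1/2}$, then $\operatorname{diag}(s,t)M\in\mathcal R$.*

**Proof.** By R2, the two coordinates play the same role, so it suffices to show that $\operatorname{diag}(1,t)M\in\mathcal R$. Choose $k\ge3$ with $k^{-1/2}<t$. Let $u_1,u_2,\xi_1,\dots,\xi_k$ be an orthonormal basis of $\mathbb R^{k+2}$, and put $(x_1,x_2)=(u_1,u_2)M$. Then $T(x_1,x_2)=(u_1,u_2)$. When vectors are appended to this pair, $u_1^*$ and $u_2^*$ denote the components that $T$ gives to $x_1$ and $x_2$.

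*Symmetric groups.* We claim that, for each $l$ with $2\le l\le k$, one can append $y_2,\dots,y_l$ tending to $x_2$ so that

$$
u_2'u_2^*\to l^{-1/2}. \tag{13}
$$

Write $x_2=p+q$, where $p$ is a multiple of $x_1$ and $q\perp x_1$. For small $\alpha>0$ put

$$
\tilde y_j=p+q\cos\alpha+|q|\xi_j\sin\alpha,\qquad j=1,\dots,l,
$$

and let $(\tilde u_0,\tilde u_1,\dots,\tilde u_l)=T(x_1,\tilde y_1,\dots,\tilde y_l)$. A rotation $O_\alpha$ in the plane of $q$ and $\xi_1$ fixes $x_1$ and takes $\tilde y_1$ to $x_2$, with $O_\alpha\to I$ as $\alpha\to0$. Set $y_j=O_\alpha\tilde y_j$. By R2, $u_1^*=O_\alpha\tilde u_0$ and $u_2^*=O_\alpha\tilde u_1$. Dilution now gives $\tilde u_0\to u_1$, and hence $u_1'\tilde u_1\to0$.

Permuting $\xi_1,\dots,\xi_l$ fixes $x_1$ and $u_2$ and permutes the $\tilde y_j$. By R2, $u_2'\tilde u_j$ is therefore the same for $j=1,\dots,l$. The distance from $u_2$ to the span of $x_1,\tilde y_1,\dots,\tilde y_l$ tends to zero, so $\sum_{j=0}^l(u_2'\tilde u_j)^2\to1$. Thus $(u_2'\tilde u_1)^2\to1/l$. Finally, condition 3 gives $x_2'u_2>0$ and

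$$
0<\tilde y_1'\tilde u_1=(x_2'u_2)(u_2'\tilde u_1)+o(1).
$$

This fixes the sign and proves (13).

*Intermediate values.* For $\eta>0$, let $\Omega_\eta$ be the set of $(y_2,\dots,y_k)$ such that every $|y_j-x_2|<\eta$ and $x_1,x_2,y_2,\dots,y_k$ are linearly independent. Independence fails exactly when the $k\times(k-1)$ matrix $(\xi_i'y_j)$ is rank deficient. Thus $\Omega_\eta$ is a convex open set with an algebraic set of codimension two removed, and is connected. By R1, $u_2'u_2^*$ is continuous on it.

By (13) with $l=k$, this function takes a value below $t$. By (13) with $l=2$, there is a $y_2$ within $\eta$ of $x_2$ for which $u_2'u_2^*>t$ when $y_2$ alone is appended. Dilution, applied to $(x_1,x_2,y_2)$, shows that this inequality persists when $y_3,\dots,y_k$ are appended close enough to $y_2$. So the function also takes a value above $t$, and it equals $t$ somewhere in $\Omega_\eta$.

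Choose such a point for each $\eta$ and let $\eta\to0$. Dilution gives $u_1^*\to u_1$, and hence $u_1'u_2^*\to0$. Consequently

$$
(u_1^*,u_2^*)'(x_1,x_2)\to\operatorname{diag}(1,t)M .
$$

The limit is non-singular, so the matrices on the left eventually lie in $\mathcal R$. Hence the limit does too. $\square$

Call a $2\times2$ matrix $M$ *dominant* if $M_{11}>|M_{12}|$ and $M_{22}>|M_{21}|$. A dominant matrix is non-singular.

**Proposition 7.** *If $M\in\mathcal R$ is dominant, then $M_{12}M_{22}=M_{21}M_{11}$.*

**Proof.** Choose $s,t\in(0,2^{-1/2})$ with

$$
s^2(M_{11}^2-M_{12}^2)=t^2(M_{22}^2-M_{21}^2).
$$

Then $N=\operatorname{diag}(s,t)M$ lies in $\mathcal R$ and its columns have equal length. So there is a reflection $O$ with $ON=N\Pi$, where $\Pi$ interchanges the two columns. By R2,

$$
O=T(ON)=T(N\Pi)=\Pi .
$$

Thus $\Pi N=N\Pi$, which says that $tM_{22}=sM_{11}$ and $sM_{12}=tM_{21}$. Multiplying these equations gives the result. $\square$

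Now fix $n>m$. Let $\mathcal G$ be the set of full-rank $n\times m$ matrices at which $T$ agrees with the cos-square transformation. By R1, $\mathcal G$ is non-empty and is closed in the set of full-rank matrices. We show that it is also open.

For any full-rank $X$, put $M(X)=T(X)'X$, and let $D(X)$ be the diagonal part of $M(X)$. At a point of $\mathcal G$, the product $MD$ equals the positive definite matrix $S$. Then $|S_{ij}|<c_ic_j$ for $i\ne j$, so $|M_{ij}|=|S_{ij}|/c_j<c_i=M_{ii}$.

By continuity, throughout a neighbourhood of that point every $2\times2$ principal submatrix of $M$ is dominant, and the symmetric part of $MD$ is positive definite. Those submatrices lie in $\mathcal R$, so Proposition 7 shows that $MD$ is symmetric. By Proposition 2, the whole neighbourhood lies in $\mathcal G$.

For $n>m$ the full-rank matrices form a connected set, so $\mathcal G$ contains all of them. The case $n=m$ follows from R2 on appending a row of zeros. $\square$

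## REFERENCES

Belavkin, V. P. (1975). Optimal multiple quantum statistical hypothesis testing. *Stochastics* **1** 315–345.

Berriaud, D. and Wattenhofer, R. (2026). Clone-robust weights in metric spaces: handling redundancy bias in benchmark aggregation. In *Proc. 25th International Conference on Autonomous Agents and Multiagent Systems*. arXiv:2502.03576.

Everson, R. (1997). Orthogonal, but not orthonormal, Procrustes problems. Manuscript.

Garthwaite, P. H., Critchley, F., Anaya-Izquierdo, K. and Mubwandarikwa, E. (2012). Orthogonalization of vectors with minimal adjustment. *Biometrika* **99** 787–798.

Garthwaite, P. H., Critchley, F. and Mubwandarikwa, E. Orthogonalization of vectors with minimal adjustment. Manuscript, The Open University.

George, E. I. (1999). Discussion of "Bayesian model averaging and model search strategies" by M. Clyde. In *Bayesian Statistics 6* 175–177. Oxford Univ. Press.

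Li, R.-C. (1995). New perturbation bounds for the unitary polar factor. *SIAM J. Matrix Anal. Appl.* **16** 327–332.

Mochon, C. (2006). Family of generalized "pretty good" measurements and the minimal-error pure-state discrimination problems for which they are optimal. *Phys. Rev. A* **73** 032328.

O'Neill, B. (1982). A problem of rights arbitration from the Talmud. *Math. Social Sci.* **2** 345–371.

Singal, T. and Ghosh, S. (2014). Minimum error discrimination of linearly independent pure states: analytic properties of POVM. arXiv:1402.4553.

Young, H. P. (1987). On dividing an amount according to individual claims or liabilities. *Math. Oper. Res.* **12** 398–414.

Yuen, H. P., Kennedy, R. S. and Lax, M. (1975). Optimum testing of multiple hypotheses in quantum detection theory. *IEEE Trans. Inform. Theory* **21** 125–134.
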